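\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Large equiprobable APSK constellations within $\ln(1+\mathrm{snr}/M)$ of the Gaussian capacity at every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study equiprobable signaling on the complex Gaussian channel with an average power constraint. For every sufficiently large $M$, we construct an amplitude and phase-shift keying (APSK) constellation with $M$ points whose gap to capacity is at most $\ln(1+\mathrm{snr}/M)$ nats at every signal-to-noise ratio (SNR). Neither the constellation nor the threshold on $M$, which we do not compute, depends on the SNR. The coefficient of $\mathrm{snr}/M$ cannot be lowered in a bound valid at every SNR. Moreover, when $\mathrm{snr}\geqslant\max(1,\ln M)$, every equiprobable constellation with $M$ points has a gap of at least $\ln(1+c\,\mathrm{snr}/M)$, where $c>0$ is an absolute constant.
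\end{abstract}

\section{Introduction}

The channel studied here is $Y=\sqrt{s}\,X+Z$, where $Z\sim\mathcal{CN}(0,1)$, the complex input satisfies $\E|X|^2\leqslant1$, and $s=\mathrm{snr}$. Its capacity is $\ln(1+s)$ nats \cite{cover}. With $Q_s=\mathcal{CN}(0,1+s)$, the gap to capacity of the input $X$ is
\begin{equation}
\Delta_X(s)=\ln(1+s)-I(X;Y)=D(P_Y\|Q_s)+\frac{s}{1+s}\left(1-\E|X|^2\right).
\label{gap}
\end{equation}
We are interested in inputs that are uniformly distributed on $M$ points. A constellation is usually fixed once and then used over a wide range of SNR, so the dependence of the gap on $s$ matters as much as its dependence on $M$.

At a fixed SNR, equiprobable signals can make the gap vanish. This was proved by Sun and van Tilborg on the real line \cite{sun}, and Schwarte gave general sufficient conditions \cite{schwarte}. M\'eric \cite{meric} obtained the same conclusion for an APSK constellation with $\sqrt M$ circles of $\sqrt M$ points, derived from the Box-Muller transform. His theorem gives no rate, and he left the speed of convergence open.

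The closest quantitative result that we know is due to Abbe and Barron \cite{abbe}. Their real constellation with $q$ equiprobable points has a gap of at most $s/q$ (see also \cite[Eq.~(37)]{bocherer}). Used on both quadratures, it gives a gap $O(s/\sqrt M)$. Shao \textit{et al.} \cite{shao} proved that APSK constellations with unequally populated circles stay within a constant of the capacity when $M$ is at least of order $s$, but that constant does not tend to zero. Golden angle modulation \cite{larsson} comes close to the capacity in numerical experiments. With unequal probabilities, which we exclude, Wu and Verd\'u obtained exponential convergence at a fixed SNR \cite{wu}.

Our main result, in Section~\ref{achieve}, is an explicit equiprobable APSK constellation such that, for every sufficiently large $M$,
\begin{equation*}
\Delta_X(s)\leqslant\ln\left(1+\frac sM\right)\qquad\text{for all }s\geqslant0.
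\end{equation*}
This replaces the limit in \cite{meric} by a bound that holds at all SNRs simultaneously, and it improves $s/\sqrt M$ to $s/M$. Section~\ref{converse} shows that, for $s\geqslant\max(1,\ln M)$, no equiprobable constellation can gain more than a constant factor on the term $s/M$, even if it is designed for the given SNR. It also shows that $\sqrt M$ equally populated circles cannot match our bound for large $M$, whatever their radii.

\section{One APSK constellation serves every SNR}\label{achieve}

We write $N$ for a standard normal variable (or vector) and $\varphi$ for the standard normal density. The notation $x\asymp y$ means $x=O(y)$ and $y=O(x)$. Two classical results are used. The first is the Gaussian Poincar\'e inequality $\operatorname{Var}f(N)\leqslant\E|\nabla f(N)|^2$, for Lipschitz $f$ \cite[Ch.~3]{blm}. The second is the following \cite[Ch.~V]{revuz}.

\smallskip\noindent\textbf{Theorem (skew product).} \textit{Let $B$ be a standard planar Brownian motion started at $0$, and let $\rho,t>0$. Then $\rho+B_t=|\rho+B_t|\,\mathrm e^{i\sqrt\tau N}$, where $\tau=\int_0^t|\rho+B_x|^{-2}\mathrm dx$ and $N$ is a standard normal variable independent of the process $|\rho+B|$.}

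\smallskip
The design cuts the complex Gaussian law into $M$ annular sectors of equal probability, most of them nearly square, and puts one point in each sector. Let $n=\lfloor\sqrt{M/2}\rfloor$. For $0<x\leqslant n$, define the normal quantile $z(x)\geqslant0$ and the function $\nu$ by
\begin{equation*}
\Pr\left[|N|>z(x)\right]=x/n,\qquad\nu(x)=M\mathrm e^{-z(x)^2}.
\end{equation*}
For $1\leqslant k\leqslant n$, set
\begin{equation}
M_k=\lfloor\nu(k)\rfloor,\qquad m_k=M_k-M_{k-1},\qquad a_k=\sqrt{\ln(M/M_k)},\qquad r_k=\frac{a_k+a_{k-1}}2,
\label{design}
\end{equation}
with $M_0=0$ and $a_0=a_1+1/a_1$. Place $m_k$ equally spaced points, with any phase offset, on the circle of radius $r_k$. The circles are thus numbered from the outside, and there are $M_n=M$ points. Let $p$ be their average energy. The constellation $\mathcal A_M$ is obtained by dividing all the points by $\sqrt p$.

We need four lemmas. The first describes the geometry of the design. Let
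\begin{equation*}
w_k=a_{k-1}-a_k,\qquad l_k=2\pi r_k/m_k,\qquad d_k=\min(k,n+1-k),
\end{equation*}
and let $h_1=1$ and $h_k=\ln\frac k{k-1}$ for $k\geqslant2$. Let $R$ be the modulus of a $\mathcal{CN}(0,1)$ variable. We denote by $R_k$ the variable $R$ conditioned on $a_k\leqslant R<a_{k-1}$ if $k\geqslant2$, and on $R\geqslant a_1$ if $k=1$. The $k$th event has probability $m_k/M$.

\smallskip\noindent\textbf{Lemma 1.} \textit{The following hold as $M\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $k$, $M_k\sim\pi k^2\ln M$, $r_k^2\sim\ln M$ and $r_kw_k\to h_k$.
\item[(b)] Uniformly in $k$, $m_k\geqslant\max(3,d_k)$, $m_k=O(M_k/k)$ and $w_k\asymp l_k\asymp M_k^{-1/2}$. Also $M_k\asymp M_{k-1}$ for $k\geqslant2$.
\item[(c)] Uniformly in $k$, both $M_kw_k^2$ and $M_kl_k^2$ equal $\pi+O(1/d_k)$.
\item[(d)] $p\to1$.
\end{enumerate}}
\begin{IEEEproof}
Let $\omega=\pi M/(2n^2)$, so that $\pi\leqslant\omega\leqslant\pi+O(1/n)$. Then $\nu=\omega\,(2n\varphi(z))^2$ and
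\begin{equation*}
z'=-\sqrt{\omega/\nu},\qquad(\sqrt\nu)'=\sqrt\omega\,z,\qquad\nu'=4\omega nz\varphi(z).
\end{equation*}
For fixed $x$, the normal tail estimate gives $z^2\sim\ln M$ and $x\sim2n\varphi(z)/z$. Hence $\nu(x)\sim\pi x^2\ln M$. Since $2r_kw_k=\ln(M_k/M_{k-1})$ for $k\geqslant2$, this proves (a). It also proves (b) and (c) for $k=1$.

If $z\geqslant1$, then $x\leqslant2nz\varphi(z)$. If $z\leqslant1$, then $n-x\leqslant2\sqrt{\mathrm e}\,nz\varphi(z)$. Therefore $\nu'(x)\geqslant3\min(x,n-x)$, and $m_k\geqslant3(d_k-1)$ for $1<k<n$. Moreover $\nu(n)-\nu(n-1)\to\pi$, so $m_n=4$ for large $M$.

Define $x_k$ by $\nu(x_k)=M_k$, so that $a_k=z(x_k)$. We have $x_1\to1$, $x_n=n$, and $0\leqslant k-x_k\leqslant1/(3d_k-3)$ for $1<k<n$. Thus, for $k\geqslant2$, the difference $x_k-x_{k-1}$ lies in $[2/3,4/3]$ and equals $1+O(1/d_k)$. The function $\sqrt\nu$ is concave and tends to $0$ at $0$, so
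\begin{equation*}
M_k/M_{k-1}\leqslant(x_k/x_{k-1})^2=1+O(1/k).
\end{equation*}
Parts (b) and (c) now follow from
\begin{equation*}
w_k=\int_{x_{k-1}}^{x_k}\sqrt{\frac\omega{\nu(x)}}\,\mathrm dx,\qquad w_kl_k=\frac\pi{m_k}\ln\frac{M_k}{M_{k-1}}\in\left[\frac\pi{M_k},\frac\pi{M_{k-1}}\right].
\end{equation*}
Finally, $|r_k^2-\E R_k^2|=O(1/k)$ and $\E R^2=1$. Hence $|p-1|=O(M_K/M+1/K)$ for every fixed $K$, which proves (d).
\end{IEEEproof}

The second lemma controls the loss caused by discrete amplitudes. For a random vector $W$ in dimension one or two, independent of $N$, let
\begin{equation*}
F(W)=D(P_N\|P_{W+N})=-\E_N\ln\E_W\,\mathrm e^{W\cdot N-|W|^2/2}.
\end{equation*}
For $\beta>0$, let $J_\beta$ be the interval centered at $0$ with length $|J_\beta|=\sqrt{2\pi\beta}$. Let $u(\beta)$ be the value of $F$ for the uniform law on $J_\beta$; it is continuous in $\beta$. We also introduce
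\begin{equation}
\ell(\beta)=\ln(1+\beta)-\frac\beta{1+\beta},\qquad\text{which satisfies}\quad\int_0^x\ell(b/y)\,\mathrm dy=x\ln\left(1+\frac bx\right).
\label{ell}
\end{equation}
This integral is the origin of the expression $\ln(1+s/M)$.

\smallskip\noindent\textbf{Lemma 2.} \textit{
\begin{enumerate}
\item[(a)] $F(W)\leqslant\frac12\E|W|^2$. If $|W|\leqslant\epsilon$, then $F(W)=O(\epsilon^4+|\E W|^2)$.
\item[(b)] $u(\beta)<\ell(\beta)/2$ for every $\beta>0$.
\item[(c)] If $W$ has a log-concave density $f$ with support $J_\beta$, and $|(\ln f)'|\leqslant2\eta/|J_\beta|$ there, then $F(W)\leqslant\frac{\pi^2}{144}\beta^2+\frac\pi{36}\eta^2\beta$.
\item[(d)] If the density of $W$ is at least $\mathrm e^{\lambda x-\alpha}/|J_\beta|$ on $J_\beta$ for some real $\lambda,\alpha$, then $F(W)\leqslant u(\beta)+\alpha$.
\end{enumerate}}
\begin{IEEEproof}
We use Gaussian interpolation. Let $W_\theta=W_0+\theta V$, and let $\langle\cdot\rangle$ be the expectation for the law of $(W_0,V)$ tilted by $\exp(W_\theta\cdot N-|W_\theta|^2/2)$. Integration by parts in $N$ gives
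\begin{equation}
\frac{\mathrm d}{\mathrm d\theta}F(W_\theta)=\E\langle V\cdot(W_\theta-N)\rangle=\E\left[\langle V\rangle\cdot\langle W_\theta\rangle\right].
\label{interp}
\end{equation}
For bounded $W$ and $W_\theta=\theta W$, this is a case of Verd\'u's mismatched estimation formula \cite{verdu}:
\begin{equation}
F(W)=\int_0^1\theta\,\E|\langle W\rangle|^2\,\mathrm d\theta.
\label{mismatch}
\end{equation}

\underline{Part (a):} The first bound is Jensen's inequality, and it implies the second when $\epsilon\geqslant1$. A tilt by $\mathrm e^\psi$ moves the mean of $W$ by at most $\epsilon\sup|\psi|$, as is seen by differentiating along $\mathrm e^{t\psi}$. Thus $|\langle W\rangle-\E W|\leqslant\epsilon^2|N|+\epsilon^3/2$, and (\ref{mismatch}) settles the case $\epsilon\leqslant1$.

\underline{Part (b):} The comparison is in the spirit of the contraction results for entropy in \cite{aishwarya}. Let $G\sim\mathcal N(0,\beta)$, for which $F(G)=\ell(\beta)/2$. The variable $W_0=\int_0^G\mathrm e^{-x^2/(2\beta)}\mathrm dx$ is uniform on $J_\beta$. Take $V=G-W_0$ and $0\leqslant\theta\leqslant1$. The normalized tilt is at most $\mathrm e^{(N^2+\beta)/2}$. Hence $\langle G^2\rangle\leqslant C_\beta(1+N^2)$, which justifies (\ref{interp}).

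Both $V$ and $W_\theta$ are odd functions of $G$ that are positive for $G>0$. For such a function $\psi$, the mean $\langle\psi\rangle$ is a positive multiple of
\begin{equation*}
\E_G\left[\psi(G)\sinh(NW_\theta)\,\mathrm e^{-W_\theta^2/2}\,\mathbf 1_{G>0}\right],
\end{equation*}
so it has the sign of $N$. The derivative (\ref{interp}) is therefore positive, and $F(W_0)<F(G)$.

\underline{Part (c):} Every log-concave density $f_1$ on $J_\beta$ has variance at most $\sigma^2=|J_\beta|^2/12=\pi\beta/6$. To see this, let $f_2$ be the log-affine density on $J_\beta$ with the same mean. The set $\{f_1\geqslant f_2\}$ is an interval, with ends $y_1,y_2$ say. Then $\int(x-y_1)(x-y_2)(f_1-f_2)\leqslant0$, so $f_2$ has the larger variance. That variance is $\frac14|J_\beta|^2L'(h)$ for some real $h$, where
\begin{equation*}
L(h)=\coth h-\frac1h=\sum_{j\geqslant1}\frac{2h}{h^2+\pi^2j^2},
\end{equation*}
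and the series shows that $L'\leqslant1/3$.

In (\ref{mismatch}), the tilted laws are log-concave. The derivative of $\langle W\rangle$ with respect to $N$ thus lies in $[0,\theta\sigma^2]$, and the Poincar\'e inequality gives $\operatorname{Var}\langle W\rangle\leqslant\theta^2\sigma^4$. To bound the mean, replace $f$ by the density proportional to $f^t$ on $J_\beta$, for $0\leqslant t\leqslant1$. At $t=0$, $\E\langle W\rangle=0$ by symmetry. The derivative of $\langle W\rangle$ in $t$ is the tilted covariance of $W$ and $\ln f(W)$, whose modulus is at most $\kappa\sigma^2$ with $\kappa=2\eta/|J_\beta|$. Hence $|\E\langle W\rangle|\leqslant\kappa\sigma^2$ at $t=1$. We obtain $F(W)\leqslant\sigma^4/4+\kappa^2\sigma^4/2$, which is the claim.

\underline{Part (d):} The function $\Lambda(y)=\ln\big(|J_\beta|^{-1}\int_{J_\beta}\mathrm e^{xy-x^2/2}\mathrm dx\big)$ is even and convex. Therefore $F(W)\leqslant\alpha-\E\Lambda(N+\lambda)\leqslant\alpha-\E\Lambda(N)=\alpha+u(\beta)$.
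\end{IEEEproof}

The third lemma controls the loss caused by discrete phases, a quantity also studied in \cite{huleihel,liu}. Let $A(m,\rho)$ be the divergence of the law of $\rho\mathrm e^{i\Theta}+Z$, with $\Theta$ uniform on $m$ equally spaced phases, from its law with $\Theta$ uniform on $[0,2\pi)$. Let $v(\beta)$ be the divergence of the law of $N$ modulo $\sqrt{2\pi\beta}$ from the uniform law. The function $v$ is continuous, and it is nondecreasing by data processing. Set
\begin{equation*}
g(\beta)=\tfrac16\ln\left(1+\beta^3/8\right).
\end{equation*}

\noindent\textbf{Lemma 3.} \textit{We have $v\leqslant\min(u,g)$. Moreover, with $\beta=4\pi\rho^2/m^2$,
\begin{equation*}
A(m,\rho)=O\left(\beta^2+\beta/m^2\right)\qquad\text{and}\qquad A(m,\rho)\leqslant\E\,v\left((\sqrt\beta+\xi/m)^2\right),
\end{equation*}
where $\xi\geqslant0$ is a fixed random variable with finite moments.}
\begin{IEEEproof}
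Reduction modulo $|J_\beta|$ and data processing give $v\leqslant u$. Let $\vartheta(y)=\sum_{j\in\mathbb Z}\mathrm e^{-\pi j^2y}$. Jensen's inequality and Parseval's identity give $v(\beta)\leqslant\ln\vartheta(2/\beta)$. For $y\geqslant1$,
\begin{equation*}
6\ln\vartheta(y)\leqslant12.1\,\mathrm e^{-\pi y}\leqslant0.53\,y^{-3}\leqslant\ln(1+y^{-3}).
\end{equation*}
Since $\vartheta(1/y)=\sqrt y\,\vartheta(y)$, the inequality $\vartheta(y)^6\leqslant1+y^{-3}$ extends to all $y>0$. Thus $v\leqslant g$.

Next, cut the circle into $m$ arcs centered at the signal points. By convexity, $A(m,\rho)\leqslant F(W)$, where $W=\sqrt2\rho(\mathrm e^{i\Theta}-1)$ and $\Theta$ is uniform on $[-\pi/m,\pi/m]$. Here $|W|\leqslant\sqrt{\pi\beta/2}$ and $|\E W|\leqslant\sqrt{\pi\beta/2}/m$. Lemma~2(a) gives the first bound on $A$.

For the second bound, write the output as $\mathrm e^{i\Theta}(\rho+B_{1/2})$ and use the skew product. Conditioning on the process $|\rho+B|$ can only increase the divergence, so $A(m,\rho)\leqslant\E\,v\big(2\pi/(m^2\tau)\big)$. Let $B^*=\max_{t\leqslant1/2}|B_t|$. Then $\tau\geqslant\frac12(\rho+B^*)^{-2}$, and the bound holds with $\xi=2\sqrt\pi B^*$.
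\end{IEEEproof}

The last lemma is an elementary estimate. It handles the outermost circles, where the Gaussian density is far from constant on a sector.

\smallskip\noindent\textbf{Lemma 4.} \textit{Let $b>0$, $\chi_1=-\ln(1-\mathrm e^{-2})$ and $\chi_k=0$ for $k\geqslant2$. Suppose that the numbers $e_k\geqslant0$ satisfy $e_1\leqslant\pi b/4+g(4b)$ and, for all $k\geqslant1$,
\begin{equation}
e_k\leqslant\chi_k+\min\left\{\Big(\frac{\pi^2b^2}{144}+\frac{\pi b}{36}\Big)h_k^4,\ \frac{\ell(bh_k^2)}2+\ln\frac{\sinh h_k}{h_k}\right\}+g\left(\frac{4b}{(2k-1)^2}\right).
\label{ek}
\end{equation}
Then $\sum_{k\geqslant1}(2k-1)e_k\leqslant0.99\,b$.}
\begin{IEEEproof}
For $k\geqslant2$ we have $\frac4{(2k-1)^2}\leqslant h_k^2\leqslant\frac1{k(k-1)}$. Telescoping from $k=3$ gives
\begin{equation}
\sum_{k\geqslant2}(2k-1)h_k^4\leqslant3(\ln2)^4+\tfrac14<0.943.
\label{hsum}
\end{equation}
The functions $\ell/2$ and $g$ are convex in $\ln\beta$. Their respective derivatives with respect to $\ln\beta$ are
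\begin{equation}
\frac{\beta^2}{2(1+\beta)^2}\leqslant\min\left(\frac12,\frac\beta8\right),\qquad\frac{\beta^3}{2(8+\beta^3)}\leqslant\min\left(\frac12,\frac{2\beta}{15}\right).
\label{slopes}
\end{equation}
We also have $g(\beta)\leqslant\beta^3/48$ and $g(\beta)\leqslant\beta/10$. The latter follows from $\mathrm e^x-1\geqslant0.63x^3$ at $x=0.6\beta$. This last inequality is obtained from the exponential series by applying the arithmetic-geometric mean inequality to $x+x^5/120$ and to $x^2/2+x^4/24$.

\underline{Case $b\leqslant4$:} The first term of the minimum in (\ref{ek}) and the bound $g(\beta)\leqslant\beta^3/48$ give
\begin{equation}
\frac1b\sum_{k\geqslant2}(2k-1)e_k\leqslant0.083+0.065b+0.007b^2.
\label{rest}
\end{equation}
For $e_1/b$ we use the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Range of $b$ & Bound on $e_1/b$ & Bound after adding (\ref{rest})\\\hline
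$(0,1/4]$ & $0.786+4b^2/3$ & $0.97$\\
$[1/4,1/2]$ & $0.146/b+0.088+0.069b+4b^2/3$ & $0.88$\\
$[1/2,2]$ & $0.146/b+0.488+0.069b$ & $0.95$\\
$[2,4]$ & $0.63/b+1/3$ & $0.95$
\end{tabular}
\end{center}
The first row comes from $e_1\leqslant\pi b/4+g(4b)$, and the next two from the first term of the minimum. For the last row, the second term gives
\begin{equation}
e_1\leqslant1-\ln2+\ell(b)/2+g(4b).
\label{e1}
\end{equation}
The right side is below $1.22$ at $b=2$. By (\ref{slopes}), it is at most $1.22+\ln(b/2)\leqslant0.63+b/3$ for $b\geqslant2$. Each total is convex in $b$, so the last column is checked at the two ends of the range.

\underline{Case $b\geqslant4$:} For $k\geqslant2$, the minimum in (\ref{ek}) is at most $\ell(bh_k^2)/2+bh_k^4/9$. If $bh_k^2\leqslant3/2$, this follows from its first term, because $\ell(\beta)/(2\beta^2)$ is decreasing and exceeds $\pi^2/144$ at $\beta=3/2$. Otherwise it follows from its second term and $\ln(\sinh(h)/h)\leqslant h^2/6$.

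Let $\ln y_k$ be the average of $\ln y$ over $[(k-1)^2,k^2]$. Then $y_1=1/\mathrm e$, and $\ln\frac{y_k}{k(k-1)}=h_k\coth h_k-1\leqslant h_k^2/3$ for $k\geqslant2$. Hence, for $k\geqslant2$,
\begin{equation*}
\ln(h_k^2y_k)\leqslant\frac{h_k^2}3,\qquad\ln\frac{4y_k}{(2k-1)^2}\leqslant\frac{h_k^2}3-\ln\Big(1+\frac{h_k^2}4\Big)\leqslant\frac{h_k^2}{10}.
\end{equation*}
Let $\Gamma=\ell/2+g$. Using (\ref{slopes}), and then Jensen's inequality in $\ln y$, we get
\begin{equation*}
e_k\leqslant\Gamma(b/y_k)+\Big(\frac19+\frac1{24}+\frac1{75}\Big)bh_k^4\leqslant\frac1{2k-1}\int_{(k-1)^2}^{k^2}\Gamma(b/y)\,\mathrm dy+\frac{bh_k^4}6.
\end{equation*}
In the same way, $g(4b)\leqslant\int_0^1g(b/y)\,\mathrm dy+\frac12\ln(4/\mathrm e)$. With (\ref{ell}) and (\ref{e1}), this gives $e_1\leqslant\int_0^1\Gamma(b/y)\,\mathrm dy+\frac1{2(1+b)}$. Since $\int_0^\infty\Gamma(b/y)\,\mathrm dy=\big(\frac12+\frac\pi{6\sqrt3}\big)b$, we conclude that
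\begin{equation*}
\frac1b\sum_{k\geqslant1}(2k-1)e_k\leqslant\frac12+\frac\pi{6\sqrt3}+\frac{0.943}6+\frac1{40}<0.99.
\end{equation*}
\end{IEEEproof}

We can now state the main theorem.

\smallskip\noindent\textbf{Theorem 1.} \textit{There is an absolute constant $M_\star$ such that, for every $M\geqslant M_\star$, the uniform input $X$ on $\mathcal A_M$ satisfies
\begin{equation}
I(X;\sqrt s\,X+Z)\geqslant\ln(1+s)-\ln\left(1+\frac sM\right)\qquad\text{for all }s\geqslant0.
\label{main}
\end{equation}}
\begin{IEEEproof}
Suppose that (\ref{main}) fails along a sequence $M\to\infty$. Write the SNR at which it fails as $ps$, where $s=s(M)>0$. The received circles then have radii $\sqrt s\,r_k$, and the gap $\Delta$ satisfies
\begin{equation}
\Delta>\ln(1+ps/M).
\label{false}
\end{equation}
Passing to a subsequence, we may assume that $b_M=s/(\pi\ln M)\to b$ and $s/M\to\gamma$, with $b,\gamma\in[0,\infty]$. We first bound $\Delta$ circle by circle, and then rule out all values of $b$ and $\gamma$.

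\underline{Step 1: Decomposition.} Let $P_k$ be the output law given that the input lies on circle $k$, and let $\bar P_k$ be its average over rotations. Let $Q^{(k)}$ be the law of $\sqrt sR_k\mathrm e^{i\Theta}+Z$, with $\Theta$ uniform. With the weights $m_k/M$, these three families average to the output law $P$, to its rotation average $\bar P$, and to $Q_s$.

The law $Q_{ps}$ has the same second moment as $P$, and both $\bar P$ and $Q_s$ have radial densities. Hence
\begin{equation*}
\Delta=D(P\|Q_{ps})\leqslant D(P\|Q_s)=D(P\|\bar P)+D(\bar P\|Q_s).
\end{equation*}
The same separation of phase and amplitude is used in \cite{liu}. Now let $N'$ be another standard normal variable. The kernel $y\mapsto\mathrm e^{i\Theta}(y+iN')/\sqrt2$ maps $\sqrt{2s}\,r_k+N$ to $\bar P_k$ and $\sqrt{2s}\,R_k+N$ to $Q^{(k)}$. Convexity and data processing give
\begin{equation}
M\Delta\leqslant\sum_{k=1}^nm_kD_k,\qquad D_k=F(W_k)+A(m_k,\sqrt s\,r_k),\qquad W_k=\sqrt{2s}\,(R_k-r_k).
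\label{decomp}
\end{equation}

\underline{Step 2: Uniform bounds.} Let $\beta_k=s/M_k$. The parameter $\beta$ of circle $k$ is $sw_k^2/\pi$ in Lemma~2 and $sl_k^2/\pi$ in Lemma~3. By Lemma~1, both are comparable to $\beta_k$ and equal to $\beta_k(1+O(1/d_k))$.

The density $2r\mathrm e^{-r^2}$ of $R$ is log-concave. For $1<k<n$, Lemma~2(c) applies to $W_k$ with
\begin{equation*}
\eta_k=\frac{w_k}2\max_{a_k\leqslant r\leqslant a_{k-1}}\left|\frac1r-2r\right|=O(1/d_k).
\end{equation*}
Indeed, $r_kw_k=O(1/k)$ and $w_k/r_k\asymp1/m_k$, while $r_k=O(a_k)$ because $a_k\geqslant w_{k+1}\asymp w_k$. Lemma~2(d) also applies, with $\lambda=0$ and $\alpha=2\eta_k$.

For $k=1$, the same statements hold for the variable $W_1'$ obtained by conditioning on $R_1<a_0$. This event has probability at least $1-\mathrm e^{-2}$, so $F(W_1)\leqslant F(W_1')+\chi_1$. Moreover, $R_1^2-a_1^2$ is exponential with mean $1$. By Lemma~2(a) and dominated convergence,
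\begin{equation}
F(W_1)\leqslant s\,\E(R_1-r_1)^2\sim\frac s{4a_1^2}\sim\frac{\pi b_M}4.
\label{first}
\end{equation}
For $k=n$, Lemma~2(a) gives $F(W_n)=O(s/M)$. Adding the bounds of Lemma~3, we obtain, uniformly in $k$,
\begin{equation}
D_k=O\left(\beta_k^2+\beta_k/d_k^2\right),\qquad\text{and}\qquad D_k=O\big(1+\sqrt{\beta_k}\big)\ \text{ if }\gamma<\infty,
\label{dom}
\end{equation}
where the second constant may depend on $\gamma$. Since $\sum_{k\geqslant K}m_k/M_k^2\leqslant2/M_K$ and $m_k/M_k=O(1/k)$, the first bound yields
\begin{equation}
\frac1s\sum_{k\geqslant K}m_kD_k=O\left(\frac s{M_K}+\frac1{K^2}+\frac1n\right)\qquad(1\leqslant K\leqslant n).
\label{tail}
\end{equation}

\underline{Step 3: The case $b<\infty$.} Here $\gamma=0$, so (\ref{false}) and $p\to1$ imply $\liminf M\Delta/s\geqslant1$. By (\ref{tail}) and Lemma~1(a), the circles $k\geqslant K$ contribute $O((1+b)/K^2)$ to the limit of $\frac1s\sum m_kD_k$. We may therefore take upper limits term by term.

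Fix $k$. Then $m_k\to\infty$, $m_k/s\sim(2k-1)/b_M$ and $\eta_k\to h_k$. The two parameters of the circle are asymptotic to $b_Mh_k^2$ and $4b_M/(2k-1)^2$.

If $b=0$, the phase term is $o(b_M)$ by Lemma~3. Then (\ref{first}), Lemma~2(c) and (\ref{hsum}) give
\begin{equation*}
\limsup\frac{M\Delta}s\leqslant\frac\pi4+0.943\,\frac\pi{36}<0.87.
\end{equation*}

Suppose that $b>0$. The density of $W_k$ (of $W_1'$ if $k=1$), rescaled to $[-1,1]$, converges uniformly to $h_k\mathrm e^{-h_kx}/(2\sinh h_k)$. Thus Lemma~2(d) applies with $\alpha=\ln(\sinh(h_k)/h_k)+o(1)$. By Lemmas~2 and~3 and by (\ref{first}), the numbers $e_k=\limsup D_k$ satisfy the hypotheses of Lemma~4. Hence $\limsup M\Delta/s\leqslant0.99$. In both cases we have a contradiction.

\underline{Step 4: The case $b=\infty$ and $\gamma<\infty$.} By (\ref{false}) and (\ref{ell}),
\begin{equation}
\liminf\frac{M\Delta}s\geqslant\int_0^{1/\gamma}\ell(1/y)\,\mathrm dy,
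\label{need}
\end{equation}
where $1/0=\infty$. Fix $0<\delta<1$. By (\ref{dom}), the circles with $M_k<\delta s$ contribute $O\big(\int_0^\delta y^{-1/2}\mathrm dy\big)=O(\sqrt\delta)$ to $\frac1s\sum m_kD_k$. Since $b=\infty$, the smallest index of the other circles tends to infinity. By (\ref{tail}), those with $M_k>s/\delta$ contribute $O(\delta)+o(1)$.

On the remaining circles, $\delta\leqslant\beta_k\leqslant1/\delta$, the terms $D_k$ are bounded, and $m_k/s=O(1/(\delta k))=o(1)$. Those with $k>n-\sqrt n$ therefore contribute $o(1)$. For the others, $d_k\to\infty$ uniformly, and Lemmas~2(d) and~3 give $D_k\leqslant(u+v)(s/M_k)+o(1)$ uniformly. Up to $o(1)$, their contribution is bounded by a Riemann sum over the intervals $[M_{k-1}/s,M_k/s]$, which lie in $[0,M/s]$. Letting $M\to\infty$ and then $\delta\to0$, we obtain
\begin{equation*}
\limsup\frac{M\Delta}s\leqslant\int_0^{1/\gamma}(u+v)(1/y)\,\mathrm dy.
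\end{equation*}
But $u+v\leqslant2u<\ell$ by Lemmas~2(b) and~3, and the integral in (\ref{need}) is finite. This contradicts (\ref{need}).

\underline{Step 5: The case $\gamma=\infty$.} Let $x_1,\dots,x_M$ be the points before normalization. By Lemma~1(b), their minimum distance is at least a constant times $M^{-1/2}$. A packing argument shows that the $j$th nearest neighbor of any point is at squared distance at least $4\kappa j/M$, for an absolute constant $\kappa>0$.

When $x_i$ is sent, let $L_j$ be the likelihood ratio of $x_j$ to $x_i$. Then $\E\sqrt{L_j}=\mathrm e^{-s|x_i-x_j|^2/4}$ and $\E\ln\sum_jL_j\leqslant2\ln\sum_j\E\sqrt{L_j}$. Hence
\begin{equation*}
H(X|Y)\leqslant2\sum_{j\geqslant1}\mathrm e^{-\kappa js/M}=o(M/s).
\end{equation*}
On the other hand, (\ref{false}) means that $H(X|Y)>\ln\big(1+\frac{M-1}{1+ps}\big)\sim M/s$.

\underline{Conclusion:} Every case leads to a contradiction, so (\ref{main}) fails for only finitely many $M$.
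\end{IEEEproof}

Every input with $M$ points has $\Delta_X(s)\geqslant\ln\frac{1+s}M$. Letting $s\to\infty$, we see that no constellation satisfies (\ref{main}) with $s/M$ replaced by $\kappa s/M$ for some $\kappa<1$.

\section{The order $s/M$ is optimal at high SNR}\label{converse}

The previous remark concerns SNRs much larger than $M$. We now show that the order $s/M$ is also unavoidable far below that range. Let $S=1+s$. The next lemma is a variant of the duality method, in which one bounds the rate by choosing an auxiliary output density (see, for instance, \cite{thangaraj}).

\smallskip\noindent\textbf{Lemma 5.} \textit{Let $s\geqslant1$, $T\geqslant0$ and $\E|X|^2\leqslant1$. Suppose that the law of $X$ is the average of $K$ laws, the $j$th of which has constant modulus $\rho_j$ and output law $P_j$. Suppose also that $D(P_j\|Q_s)\geqslant1+\ln K$ whenever $s\rho_j^2>ST$. Then
\begin{equation*}
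\Delta_X(s)\geqslant\tfrac12\mathrm e^{-12}\,\mathrm e^{-(1+16/S)T}.
\end{equation*}
Moreover, $\Delta_X(s)\geqslant(1-o(1))\,\mathrm e^{-T}$ as $S/(1+T)\to\infty$, uniformly over such inputs.}
\begin{IEEEproof}
Let $t\geqslant1$, $\lambda>0$ and $\epsilon=2\mathrm e^{-t^2}$. Consider
\begin{equation*}
\mathcal U=\{|y|>\sqrt{ST}\},\qquad\mathcal V=\{|y|>\sqrt{ST}+t\},\qquad\psi=\lambda(\mathbf 1_{\mathcal V}-\epsilon\mathbf 1_{\mathcal U}).
\end{equation*}
If $|x|=\sqrt{ST}$, then $\Pr[x+Z\in\mathcal U]\geqslant1/2$ and $\Pr[x+Z\in\mathcal V]\leqslant\mathrm e^{-t^2}$. The density of $|x+Z|$ is $2r\mathrm e^{-r^2-|x|^2}I_0(2|x|r)$. The power series of the Bessel function $I_0$ has nonnegative coefficients, so $y\mapsto\ln I_0(\mathrm e^y)$ is convex, and this family has a monotone likelihood ratio. Thus $\Pr[x+Z\in\mathcal V]/\Pr[x+Z\in\mathcal U]$ is nondecreasing in $|x|$. It follows that $\int\psi\,\mathrm dP_j\leqslant0$ whenever $s\rho_j^2\leqslant ST$. We call such indices inner.

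Let $f_j$, $f$ and $q$ be the densities of $P_j$, $P_Y$ and $Q_s$, and let $f_*=\frac1K\sum_{j\text{ inner}}f_j$. If $j$ is not inner, then $f\geqslant f_j/K$ gives $\int f_j\ln(f/q)\geqslant1$. For the inner indices,
\begin{equation*}
\int f_*\ln\frac fq\geqslant\int f_*\ln\frac{f_*}{q\mathrm e^{-\psi}}\geqslant\int f_*-\int q\mathrm e^{-\psi}.
\end{equation*}
Adding these bounds and using (\ref{gap}), we find
\begin{equation*}
\Delta_X(s)\geqslant1-\int q\mathrm e^{-\psi}\geqslant\mathrm e^{-T}\left[\mathrm e^{-\zeta}\big(1-\mathrm e^{-\lambda(1-\epsilon)}\big)-\big(\mathrm e^{\lambda\epsilon}-1\big)\right],
\end{equation*}
where $\zeta=2t\sqrt{T/S}+t^2/S$.

For the first claim, take $\lambda=1$ and $t^2=16(1+T/S)$. Since $S\geqslant2$, we have $\zeta\leqslant\frac34t^2+4T/S=t^2-4$. The bracket is then at least $0.6\,\mathrm e^{4-t^2}-4\mathrm e^{-t^2}\geqslant\frac12\mathrm e^{4-t^2}$. For the second claim, take $\lambda=t=(S/(1+T))^{1/4}$. Then $\zeta\to0$ and $\lambda\epsilon\to0$, so the bracket tends to $1$.
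\end{IEEEproof}

\noindent\textbf{Theorem 2.} \textit{There is an absolute constant $c>0$ such that the following hold for every $s\geqslant1$ and every input $X$ that is uniform on $M$ points with $\E|X|^2\leqslant1$.
\begin{enumerate}
\item[(a)] If $M\geqslant\mathrm e^{-2}S$, then $\Delta_X(s)\geqslant c\,(S/M)^{1+16/S}$. In the same range, $\Delta_X(s)\geqslant(\mathrm e^{-2}-o(1))S/M$ as $S/(3+\ln(M/S))\to\infty$.
\item[(b)] If $s\geqslant\ln M$, then $\Delta_X(s)\geqslant\ln(1+cs/M)$.
\item[(c)] If the points are shared equally among $K\geqslant\sqrt S$ circles centered at $0$, and $s\geqslant\ln K$, then
\begin{equation*}
\Delta_X(s)\geqslant\frac{c\sqrt S}{K\sqrt{1+\ln(K/\sqrt S)}}.
\end{equation*}
\end{enumerate}}
\begin{IEEEproof}
\underline{Part (a):} Apply Lemma~5 to the $M$ point masses, with $T=2+\ln(M/S)$. Its hypothesis holds because $D(P_j\|Q_s)=\ln S+(s\rho_j^2-s)/S$.

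\underline{Part (b):} If $M\geqslant\mathrm e^{-2}S$, use (a) and $M^{-16/S}\geqslant\mathrm e^{-16}$. Otherwise, $\Delta_X(s)\geqslant\ln(S/M)\geqslant\ln(1+s/(2M))$.

\underline{Part (c):} Apply Lemma~5 to the $K$ circles. Let $y=(s\rho_j^2+1)/S$. Under $P_j$, the modulus $|Y|$ has second moment $Sy$, so $\E\ln|Y|\leqslant\frac12\ln(Sy)$. By the Poincar\'e inequality its variance is at most $1/2$, so its differential entropy is at most $\frac12\ln(\pi\mathrm e)$. Under $Q_s$, the modulus has density $(2r/S)\mathrm e^{-r^2/S}$. Data processing gives
\begin{equation*}
D(P_j\|Q_s)\geqslant y-\tfrac12\ln(4\pi\mathrm ey/S).
\end{equation*}
The hypothesis of the lemma thus holds for the solution $T\geqslant1$ of $T-\frac12\ln T=\ln(K/\sqrt S)+\frac12\ln(4\pi\mathrm e^3)$. This solution satisfies $T=O(1+\ln(K/\sqrt S))=O(S)$ and $\mathrm e^{-T}=\sqrt S/(K\sqrt{4\pi\mathrm e^3T})$, which proves the claim.
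\end{IEEEproof}

\section{Concluding remarks}

The two theorems determine, up to a constant factor, how many equiprobable points are needed at high SNR. Let $M(\varepsilon,s)$ be the least size that gives a gap of at most $\varepsilon\leqslant1$. If $s\to\infty$ with $\ln(1/\varepsilon)=o(s)$, then
\begin{equation*}
\left(\mathrm e^{-2}-o(1)\right)\frac s\varepsilon\leqslant M(\varepsilon,s)\leqslant\left\lceil\frac s{\mathrm e^\varepsilon-1}\right\rceil.
\end{equation*}
The upper bound is Theorem~1. Together with $I(X;Y)\leqslant\ln M$, it places $M(\varepsilon,s)$ between $S/\mathrm e$ and $S/\varepsilon$. The lower bound then follows from Theorem~2(a).

The Box-Muller constellation of \cite{meric} is much slower. With $K=\sqrt M$, its unused power is
\begin{equation*}
\frac1K\sum_{j=0}^{K-1}\left(\ln\left(j+\tfrac12\right)-\int_j^{j+1}\ln x\,\mathrm dx\right)\geqslant\frac{1-\ln2}K.
\end{equation*}
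By (\ref{gap}), its gap is at least $\frac s{1+s}\cdot\frac{1-\ln2}{\sqrt M}$ at every SNR. At high SNR, new radii do not remove the problem. For $\max(1,\ln M)\leqslant s\leqslant M-1$, Theorem~2(c) forces any design with $\sqrt M$ equally populated circles to have a gap of order at least $\sqrt{(S/M)/(1+\ln(M/S))}$. The number of points per circle is therefore an essential part of (\ref{design}).

Since $\mathcal A_M$ does not depend on the SNR, Theorem~1 extends to fading. Let $Y=\sqrt s\,HX+Z$, where $H$ is known at the receiver only and $\E|H|^2=1$. For $M\geqslant M_\star$, Jensen's inequality shows that the gap to the ergodic capacity is
\begin{equation*}
\E\,\Delta_X(s|H|^2)\leqslant\ln(1+s/M),
\end{equation*}
whatever the law of $H$. Suppose that $|H|$ is unbounded, as for Rayleigh or Rician fading, and fix $s>0$. Apply Theorem~2(a) on a bounded range of large values of $s|H|^2$ that has positive probability. Since this range can be taken arbitrarily far out, every equiprobable constellation has an ergodic gap of at least $M^{-1-o(1)}$. On such channels, $\mathcal A_M$ thus attains the best power of $M$ at every fixed SNR.

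Two limitations remain. Our proof gives no numerical value for $M_\star$, and we do not know whether a bound of the form (\ref{main}) can be reached for every $M$. Also, without fading and at one fixed SNR, we do not claim that the order $1/M$ is optimal, since Theorem~2(a) leaves room for a faster decay when $s$ is much smaller than $\ln M$.

\end{document}
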